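# Tight Size–Accuracy Bounds for Relaxations of Regularized Rank-One Binary Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dominant pattern in binary data can be extracted by approximating the data with the outer product of two binary vectors. Shen, Ji and Ye gave a linear program (LP) that achieves the factor $2/(1+\lambda)$ for this problem, where $\lambda\in[0,1)$ is a regularization parameter. We determine how much larger programs can improve this factor. We consider relaxations for $n\times n$ matrices in which the data enter through the objective function. The least integrality gap attainable with size $s$ is
$$1+\Theta\left(\min\left\{1-\lambda,\ \sqrt{\frac{1-\lambda}{\log s}}\right\}\right),$$
provided that $(1-\lambda)n\ge C$ and $n^{C}\le s\le 2^{cn}$. All constants are absolute. The lower bound holds for semidefinite programs (SDPs), and an LP attains it. For these $\lambda$, the excess of $2/(1+\lambda)$ over one is therefore optimal up to a constant among relaxations of size at most $2^{1/(1-\lambda)}$. The lower bound uses a recent rank theorem of Pelleriti and Pokutta and needs no complexity assumption.

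**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Binary matrix factorization, regularization, integrality gap, extended formulation, lower bound

## 1. INTRODUCTION

When the attributes of a data set are binary, a useful summary should be binary too. PROXIMUS [18] builds such summaries by splitting the data repeatedly along a rank-one pattern. Shen, Ji and Ye [21] added a penalty on the size of the pattern. Given $A\in\{0,1\}^{I_1\times I_2}$ and $0\le\lambda<1$, their problem asks for binary vectors $x,y$ that minimize
$$\operatorname{cost}(A;x,y)=\|A-xy^T\|_F^2+\lambda\|x\|_2^2\|y\|_2^2. \tag{1}$$
They gave an LP with $O(I_1I_2)$ constraints, solvable by a minimum cut, that achieves the factor
$$\frac{2}{1+\lambda}=1+\frac{1-\lambda}{1+\lambda}.$$

For $\lambda=0$, the problem has since been proved NP-hard [9, 14], and approximation schemes have been found [2, 13]. The LP has been extended to missing entries [3], and stronger LPs have been studied for tensors with random noise [10]. For dense constraint satisfaction problems, Sherali–Adams relaxations of size $n^{O(1/\varepsilon^2)}$ achieve additive error $\varepsilon n^2$ [12, 23]. This gives no relative guarantee for (1), whose optimum can be far below $I_1I_2$.

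Size lower bounds are known for general constraint satisfaction problems [7, 16, 17, 19], and Pelleriti and Pokutta [20] recently proved fully exponential ones. Those instances may leave most tuples of variables unconstrained, while in (1) every entry counts. We know of no earlier tradeoff between size and gap for (1), for any $\lambda$.

This paper establishes that tradeoff, including its dependence on $\lambda$. Put $n=\min\{I_1,I_2\}$, and let $c,C>0$ denote absolute constants. The contributions are as follows.

- In Section 3 we construct matrices that force every LP or SDP relaxation of size $s$ to have gap at least $1+c\min\{1-\lambda,\sqrt{(1-\lambda)/\log s}\}$. This holds in the standard model of Section 2, for $(1-\lambda)n\ge C$ and $2\le s\le2^{cn}$.
- In Section 4 we give an LP that matches this bound, up to the constant, for $s\ge (I_1I_2)^C$. Its guarantee is relative and holds for every matrix, however sparse or close to rank one.
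- The same analysis yields a deterministic $(1+\varepsilon)$-approximation algorithm for (1) that uses $2^{O((1-\lambda)/\varepsilon^2)}(I_1I_2)^{O(1)}$ arithmetic operations.

## 2. RELAXATIONS AND THEIR GAPS

This section fixes the model and states the results we use. Logarithms are to base two, $u_+=\max\{u,0\}$, and $|\cdot|$ counts the ones of a binary vector or matrix. Set
$$\theta=\frac{1-\lambda}{2}\in(0,1/2],\qquad U_{ij}=2A_{ij}-1-\lambda.$$
Thus $U_{ij}=2\theta$ at a one of $A$, and $U_{ij}=2\theta-2$ at a zero. As in [21],
$$\operatorname{cost}(A;x,y)=|A|-x^TUy. \tag{2}$$
We call $x^TUy$ the *gain*. The minimum cost is $\mathrm{OPT}(A)$, and $\mathrm{OPT}(A)\le|A|$.

**DEFINITION 1** ([5, 7]). Fix $I_1,I_2,\lambda$. A *relaxation* consists of a convex set $P$, a point of $P$ for each pair $(x,y)$, and an affine function $f_A$ for each $A$ that equals $\operatorname{cost}(A;x,y)$ at the point of $(x,y)$.

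It is an *LP of size $s$* if $P$ is described by linear equations and at most $s$ linear inequalities. It is an *SDP of size $s$* if $P$ is described by linear equations and one linear matrix inequality of order at most $s$.

Put $\operatorname{val}(A)=\inf_P f_A$. The *gap* is the least $\varrho\ge1$ such that $\mathrm{OPT}(A)\le\varrho\operatorname{val}(A)$ for all $A$.

The LP of [21] fits this definition. It has variables $x_i,y_j,z_{ij}\in[0,1]$, and for each entry it imposes one of the inequalities
$$x_i+y_j-1\le z_{ij}\le (x_i+y_j)/2.$$
Imposing both leaves the optimum unchanged and makes $P$ independent of $A$. By [21], some optimum has binary $x,y$. Its only undercharged entries are the ones of $A$ with $x_i+y_j=1$, which cost $(1+\lambda)/2$ instead of $1$. So the gap is at most $2/(1+\lambda)$.

The *psd rank* of a nonnegative matrix $M$ is the least order of positive semidefinite matrices $X_i,Y_j$ with $M_{ij}=\operatorname{tr}(X_iY_j)$. It is subadditive and is at most the nonnegative rank. Deleting or repeating rows and columns does not increase it.

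**FACT 1** ([5, Theorem 3.5]). *Suppose an LP or SDP of size $s$ has $\operatorname{val}(A)\ge\Gamma(A)$ for all $A$ in some family. Then the matrix with entries $\operatorname{cost}(A;x,y)-\Gamma(A)$, indexed by this family and by the pairs $(x,y)$, has psd rank at most $s+1$.*

A finite family of strings in $\{\pm1\}^m$ is *$q$-wise uniform* if a uniformly chosen member is uniform on every set of at most $q$ coordinates.

**FACT 2** ([20, Example 1.2 and Corollary 3.6]). *Let two families in $\{\pm1\}^m$ be $2q$-wise uniform, where $q\ge1$, and let $0<\delta\le1$. Suppose that the Hamming distance $d_H(u,v)$ is at least $\delta m$ for all $u$ in the first family and $v$ in the second. Then the psd rank $r$ of the matrix $(d_H(u,v)/m-\delta)_{u,v}$ satisfies $c_2r^2\ge\delta\exp(c_1q\delta^{3/2})$, with absolute constants $c_1,c_2>0$.*

The last fact follows from the Berry–Esseen theorem in Wasserstein distance [8, Chapter 4].

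**FACT 3.** *If $X$ is a sum of independent mean-zero variables, each at most $B$ in absolute value, then $\mathbb E X_+=\sqrt{\operatorname{Var}(X)/2\pi}+O(B)$.*

## 3. LOWER BOUND ON THE GAP

This section proves the following theorem.

**THEOREM 1.** *There are absolute constants $c,C>0$ with the following property. Let $0\le\lambda<1$ and $n=\min\{I_1,I_2\}$. If $(1-\lambda)n\ge C$ and $2\le s\le2^{cn}$, then every LP or SDP of size $s$ has gap at least*
$$1+c\min\left\{1-\lambda,\ \sqrt{\frac{1-\lambda}{\log s}}\right\}.$$

We encode parity equations in a matrix whose zeros have density about $\theta$. Every row then has expected gain zero, and a pattern can gain only by exploiting correlations among the zeros.

Several ingredients have precedents. Feige [11] used random constraints to control arbitrary vertex subsets. Our rows follow Håstad's gadget for two-variable equations [15]. Random signs are a standard way to turn a Euclidean norm into an $\ell_1$ norm, as in [6]. Correction terms of low rank appear in the reductions of [4].

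### 3.1 Rows from Parity Equations

The loss that creates the gap comes from the next lemma.

**LEMMA 2.** *There is $\rho\in(0,1)$ such that all independent, identically distributed $X_1,\dots,X_4$ with mean zero and finite variance satisfy*
$$\mathbb E(X_1+\dots+X_4)_+\le\rho\,(\mathbb EX_1^2)^{1/2}.$$

PROOF. Normalize $\mathbb EX_1^2=1$ and put $X=(X_1+\dots+X_4)/2$. The left side is $\mathbb E|X|$, and $\mathbb EX^2=1$. If the lemma fails, there is a sequence of laws along which $\mathbb E(|X|-1)^2=2-2\mathbb E|X|\to0$.

The second moments are bounded, so a subsequence converges weakly to a law with mean zero. Under this law, $X\in\{\pm1\}$ almost surely. The law is not a point mass, since that would give $X=0$. Its support therefore has at least two points, so the support of $X$ has at least five. This is a contradiction. □

Fix $\eta=(1-\rho)/6$. We choose a large integer constant $\Delta$, and then a large integer constant $K_0$. For an integer $K\ge K_0$, put
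$$G=\left\lceil\frac1{2\theta}\right\rceil,\qquad N=KG,\qquad \Lambda=\Delta\sqrt{K/2\pi}.$$
Note that $1/2\le\theta G\le1$.

There are $N$ variables. A *literal* is a pair $\ell=(v,\alpha)\in[N]\times\{\pm1\}$. Its value under an assignment $\sigma\in\{\pm1\}^N$ is $\sigma(\ell)=\alpha\sigma_v$.

Let $E$ be a list of $m$ tuples $e=(v_1,\dots,v_4)\in[N]^4$, and write $\sigma_e=\sigma_{v_1}\cdots\sigma_{v_4}$. For a right-hand side $b\in\{\pm1\}^E$, let $V(b,\sigma)$ be the number of $e$ with $\sigma_e\ne b_e$.

Our matrices have $8m$ rows $i=(e,\alpha_1,\alpha_2,\alpha_3)$, with $\alpha_a\in\{\pm1\}$. Under $b$, row $i$ *carries* the four literals
$$\ell_{i,a}=(v_a,\alpha_a)\quad(1\le a\le4),\qquad\text{where }\alpha_4=-b_e\alpha_1\alpha_2\alpha_3.$$
Only the fourth literal depends on $b$. For a function $\varphi$ on the $2N$ literals, let $\|\varphi\|$ be its root mean square.

**LEMMA 3.** *If $\Delta$ is large enough, there is $\gamma>0$ such that for every $N$ one can choose $E$ and $b^\circ$ with the following properties. Write $\mathcal B=\{(b^\circ_e\sigma_e)_{e\in E}:\sigma\in\{\pm1\}^N\}$.*

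*(a) We have $(\Delta-4)N\le m\le\Delta N$, and each variable occurs at most $8\Delta$ times.*

*(b) The strings $(\sigma_e)_{e\in E}$ form a $\gamma N$-wise uniform family, and hence so does $\mathcal B$.*

*(c) For every $b\in\mathcal B$ and every mean-zero $\varphi$ with values in $[-2,2]$,*
$$\sum_i\Big(\sum_{a=1}^4\varphi(\ell_{i,a})\Big)_+\le8\Delta N\Big(\rho\|\varphi\|+\frac{\eta^2}{16}\Big).$$

PROOF. Draw $\Delta N$ tuples and signs $b^\circ_e$ independently and uniformly. We first prove (b) and (c) for this list. Both survive the deletion of tuples.

For (b), suppose that the product of $\sigma_e$ over $k$ given tuples is identically one. Their $4k$ positions can then be paired so that paired positions hold the same variable. This has probability at most $(4k/N)^{2k}$. The probability that some set of $1\le k\le\gamma N$ tuples has this property is at most
$$\sum_{1\le k\le\gamma N}\Big(\frac{3\Delta N}{k}\Big)^k\Big(\frac{4k}N\Big)^{2k}\le\sum_{k\ge1}(48\Delta\gamma)^k=\frac19$$
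for $\gamma=1/(480\Delta)$. If no set has it, all these products have mean zero, which is (b).

For (c), take $b=b^\circ$, fix $\varphi$, and put $\delta=\eta^2/16$. A random row of a random tuple carries four independent uniform literals. By Lemma 2, the average of the summand over the eight rows of a tuple has mean at most $\rho\|\varphi\|$. These averages are independent and lie in $[0,8]$. By Hoeffding's inequality, their overall average exceeds $\rho\|\varphi\|+\delta/2$ with probability $\exp(-\Omega(\delta^2\Delta N))$.

The admissible functions $\varphi$ contain a $(\delta/10)$-net, in the maximum norm, of size $O(1/\delta)^{2N}$. Passing to the net changes the overall average by at most $4\delta/10$ and $\rho\|\varphi\|$ by at most $\delta/10$. For large $\Delta$, (c) therefore holds for $b^\circ$ with probability at least $3/4$. It then holds throughout $\mathcal B$, by the relabeling $(v,\alpha)\mapsto(v,\alpha\sigma_v)$.

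For (a), delete every tuple containing a variable that occurs more than $8\Delta$ times. By Chebyshev's inequality, a given position holds such a variable with probability at most $1/(4\Delta)$. The expected number of deletions is at most $N$, so with probability at least $3/4$ there are at most $4N$. The three failure probabilities sum to less than one. □

### 3.2 Columns with Few Zeros

Fix $E$ and $b^\circ$ from Lemma 3, and split the variables into $K$ groups of size $G$. A random column is generated as follows.

1. Independently for each group $k$, choose a uniform literal $r_k$ among its $2G$ literals.
2. For each row $i$, let $\nu_i$ count the positions $a$ with $\ell_{i,a}\in\{r_1,\dots,r_K\}$. Put
$$P_i=\theta+\frac18\Big(\nu_i-\frac2G\Big).$$
3. Draw independent uniform $u_i\in[0,1]$. The entry in row $i$ is zero if $u_i<P_i$, and one otherwise.

Since $1/(4G)\le\theta/2$ and $\nu_i\le4$, we have $P_i\in[0,1]$. Also $\mathbb E\nu_i=2/G$, so $\mathbb EP_i=\theta$. One *seed* $(r,u)$ defines a column for every $b\in\{\pm1\}^E$.

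For a binary vector $x$ on the rows, the gain from selecting this column is
$$W_b(x)=2\sum_ix_i\big(\theta-\mathbf 1[u_i<P_i]\big).$$
Let $d(\ell)$ count the pairs $(i,a)$ with $x_i=1$ and $\ell_{i,a}=\ell$. Each occurrence of a variable contributes at most four pairs to each of its literals, so $0\le d\le32\Delta$. We have $W_b(x)=W'+W''$, where
$$W'=-\frac14\sum_{k=1}^K\big(d(r_k)-\mathbb Ed(r_k)\big),\qquad W''=2\sum_ix_i\big(P_i-\mathbf 1[u_i<P_i]\big). \tag{3}$$
The term $W''$ has mean zero given $r$, and
$$\mathbb E(W'')^2\le4\theta\cdot8m\le32\Delta K. \tag{4}$$

**LEMMA 4.** *For all $b\in\mathcal B$ and all binary $x$, we have $\mathbb E\,W_b(x)_+\le(\rho+\eta)\Lambda$.*

PROOF. Let $\varphi$ be $d/(16\Delta)$ minus its mean. Its values lie in $[-2,2]$. By Lemma 3(c),
$$\|\varphi\|^2=\frac1{32\Delta N}\sum_\ell\varphi(\ell)d(\ell)=\frac1{32\Delta N}\sum_ix_i\sum_a\varphi(\ell_{i,a})\le\frac{\rho\|\varphi\|}{4}+\frac{\eta^2}{64}.$$
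Hence $\|\varphi\|\le\rho/4+\eta/8$. The groups have equal size, so
$$\operatorname{Var}W'\le16\Delta^2K\|\varphi\|^2\le\Delta^2K(\rho+\eta/2)^2.$$
The summands of $W'$ are at most $8\Delta$ in absolute value. Fact 3 and (4) give
$$\mathbb E\,W_b(x)_+\le(\rho+\eta/2)\Lambda+O(\Delta)+\sqrt{32\Delta K}.$$
The last two terms are $O(K^{-1/2}+\Delta^{-1/2})\Lambda$. This is at most $\eta\Lambda/2$ for large $\Delta$ and $K_0$. □

With each assignment $\sigma$ we associate a choice of rows and a decision on the column:
$$x^\sigma_i=\mathbf 1\Big[\sum_{a=1}^3\sigma(\ell_{i,a})>0\Big],\qquad y^\sigma=\mathbf 1\Big[\sum_{k=1}^K\sigma(r_k)<0\Big].$$
Neither depends on $b$.

**LEMMA 5.** *For all $b\in\{\pm1\}^E$ and all $\sigma$,*
$$\mathbb E\big[y^\sigma W_b(x^\sigma)\big]\ge\Big(1-\eta-\frac{V(b,\sigma)}{2m}\Big)\Lambda.$$

PROOF. Since $y^\sigma$ depends only on $r$, the term $W''$ contributes nothing. For $\ell=(v,\alpha)$, write $d(\ell)=d_0(v)+\sigma(\ell)d_1(v)$. The signs $\sigma(r_k)$ are independent and uniform, and they are independent of the variables of the $r_k$. So the centered $d_0$ terms in (3) also contribute nothing.

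Let $\kappa$ be the expected positive part of a sum of $K$ independent uniform signs. By symmetry, $\mathbb E[y^\sigma\sigma(r_k)]=-\kappa/K$. Therefore
$$\mathbb E\big[y^\sigma W_b(x^\sigma)\big]=\frac\kappa{4N}\sum_vd_1(v)=\frac\kappa{8N}\sum_ix^\sigma_i\sum_a\sigma(\ell_{i,a}).$$

Fix $e$. On its four selected rows, the first three literals take the values
$$(+,+,+),\quad(-,+,+),\quad(+,-,+),\quad(+,+,-).$$
Each of the three coordinates sums to $2$, and the products of the three values sum to $-2$. The value of the fourth literal is $-b_e\sigma_e$ times this product. Thus $e$ contributes $6+2b_e\sigma_e$ to the double sum, and the expectation equals
$$\frac{\kappa m}{N}\Big(1-\frac{V(b,\sigma)}{2m}\Big).$$
By Fact 3 and Lemma 3(a), $\kappa m/N\ge(1-\eta)\Lambda$ for large $\Delta$ and $K_0$. □

A linear number of columns suffices to realize both estimates.

**LEMMA 6.** *There are $J=O(N)$, matrices $A_b\in\{0,1\}^{8m\times J}$ for $b\in\{\pm1\}^E$, and solutions $(x^\sigma,y^\sigma)$ independent of $b$, such that:*

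*(a) The eight rows of $A_b$ belonging to $e$ depend on $b$ only through $b_e$.*

*(b) For $b\in\mathcal B$, every solution has gain at most $(\rho+2\eta)\Lambda J$ on $A_b$.*

*(c) For all $b$ and $\sigma$, the gain $g(b,\sigma)$ of $(x^\sigma,y^\sigma)$ on $A_b$ is at least $\big(1-2\eta-V(b,\sigma)/(2m)\big)\Lambda J$.*

PROOF. Draw $J$ independent seeds and use them for all $b$. Let $y^\sigma$ now be the vector of decisions on the $J$ columns. Property (a) holds by construction.

Let $\beta=\pm1/(\Delta\sqrt K)$. Each summand of $W'$ ranges over an interval of length $8\Delta$, so Hoeffding's lemma gives $\mathbb E\exp(\beta W')\le\exp(8)$. For every $r$,
$$\sum_iP_i\le8m\theta+\tfrac18\cdot32\Delta K\le12\Delta K.$$
A Bernoulli variable $B$ with mean $p$ satisfies $\mathbb E\exp(z(B-p))\le\exp(pz^2)$ for $|z|\le1$. Hence $\mathbb E[\exp(\beta W'')\mid r]\le\exp(48/\Delta)$. For $\Delta\ge48$ we obtain
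$$\mathbb E\exp\frac{|W_b(x)|}{\Delta\sqrt K}\le2\exp(9).$$

Both $W_b(x)_+$ and $y^\sigma W_b(x^\sigma)$ are thus subexponential at scale $O(\Lambda)$. By Bernstein's inequality, the average of either one over the $J$ columns is within $\eta\Lambda$ of its mean, except with probability $2\exp(-\Omega(J))$.

There are $2^{O(N)}$ pairs $(b,x)$ and $(b,\sigma)$. So for a suitable $J=O(N)$, some choice of seeds serves them all. The best gain for a given $x$ is the sum of $W_b(x)_+$ over the columns. Lemmas 4 and 5 now give (b) and (c). □

### 3.3 Analysis of the Gap

PROOF OF **Theorem 1**. Both dimensions of $A_b$ are at most $C_1K/\theta$ for an absolute constant $C_1$. Suppose this is at most $n$. Pad the matrices and solutions with zeros to dimensions $I_1,I_2$. The new entries have negative weight in $U$, so Lemma 6 remains valid.

Consider a relaxation of size $s$ and gap at most $1+\varepsilon$, where $\varepsilon=\eta\Lambda/(8m)$. Since $\mathrm{OPT}(A_b)\le8mJ$, every $b\in\mathcal B$ satisfies
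$$\operatorname{val}(A_b)\ge(1-\varepsilon)\mathrm{OPT}(A_b)\ge|A_b|-(\rho+3\eta)\Lambda J.$$
By Fact 1, the matrix
$$M(b,\sigma)=(\rho+3\eta)\Lambda J-g(b,\sigma)\qquad(b\in\mathcal B)$$
is nonnegative and has psd rank at most $s+1$.

Next define
$$F(b,\sigma)=g(b,\sigma)-\Big(1-2\eta-\frac{V(b,\sigma)}{2m}\Big)\Lambda J.$$
By Lemma 6(c), $F\ge0$ for all $b\in\{\pm1\}^E$. By Lemma 6(a), for fixed $\sigma$ it is a sum of functions of single coordinates $b_e$. Subtracting from each of these functions its minimum gives
$$F(b,\sigma)=\min_{b'\in\{\pm1\}^E}F(b',\sigma)+\sum_{e}\sum_{\alpha=\pm1}\mathbf 1[b_e=\alpha]\,F_{e,\alpha}(\sigma),\qquad F_{e,\alpha}\ge0.$$
So $F$ has nonnegative rank at most $2m+1$.

Since $1-\rho=6\eta$, for $b\in\mathcal B$ we have
$$M(b,\sigma)+F(b,\sigma)=\frac{\Lambda J}2\Big(\frac{V(b,\sigma)}m-2\eta\Big).$$
The left side is nonnegative, and $V(b,\sigma)$ is the Hamming distance between $b$ and $(\sigma_e)_e$. By Lemma 3(b), Fact 2 applies with $\delta=2\eta$ and $q=\lfloor\gamma N/2\rfloor$. It gives $s+2m+2\ge2^{\Omega(N)}$. Recall that $m\le\Delta N$ and $N\ge K/(2\theta)$. For large $K_0$, it follows that $\log s\ge c_3K/\theta$ with an absolute $c_3>0$. Also,
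$$\varepsilon\ge\frac{\eta\Lambda}{8\Delta KG}\ge\frac{c_4\theta}{\sqrt K}$$
with an absolute $c_4>0$.

We have shown the following. If $K\ge K_0$, $C_1K/\theta\le n$ and $\log s<c_3K/\theta$, then the gap exceeds $1+c_4\theta/\sqrt K$.

Take $K=K_0+\lfloor\theta\log s/c_3\rfloor$. The first and third conditions hold. The second follows from $2\theta n\ge C$ and $\log s\le cn$, for large $C$ and small $c$. Finally,
$$\theta/\sqrt K=\Omega\big(\min\{\theta,\sqrt{\theta/\log s}\}\big).\qquad\square$$

## 4. A MATCHING LINEAR PROGRAM

The next theorem shows that the dependence on both $s$ and $\lambda$ in Theorem 1 is correct.

**THEOREM 7.** *For all $I_1,I_2$, all $0\le\lambda<1$ and every integer $t\ge1$, there is an LP of size $2^{O(t)}(I_1I_2)^{O(1)}$ with gap*
$$1+O\left(\min\left\{1-\lambda,\ \sqrt{\frac{1-\lambda}{t}}\right\}\right).$$
*The implied constants are absolute.*

Taking $t$ to be a small multiple of $\log s$ gives the tradeoff.

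**COROLLARY 8.** *There are absolute $c,C>0$ such that, if $(1-\lambda)n\ge C$ and $(I_1I_2)^C\le s\le2^{cn}$, the least gap at size $s$ is $1+\Theta(\min\{1-\lambda,\sqrt{(1-\lambda)/\log s}\})$. This holds for LPs and for SDPs.*

The construction combines exhaustive sampling [1] with isolation by hashing [22]. We use three-wise independent samples. There are only polynomially many of them, and their variance formulas are exact identities that an LP can use.

### 4.1 Formulation

Increasing $t$ if necessary, assume $t\ge2048$. Let $Q$ be the least power of two with $Q\ge\max\{16I_1,t\}$. Identify the rows with distinct elements of the field $\mathbb F_Q$.

For each power of two $L\le Q$, fix a set $D_L\subseteq\mathbb F_Q$ of size $Q/L$. The *buckets of level $L$* are the $Q^2$ sets of rows
$$S=\{i:\alpha i+\beta\in D_L\},\qquad\alpha,\beta\in\mathbb F_Q,$$
counted with multiplicity. A random bucket contains a given row with probability $1/L$, and two given rows with probability $1/L^2$. Put $x_S=\max_{i\in S}x_i$, with $x_\emptyset=0$.

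Index the buckets of one level by $\mathbb F_{Q^2}$. A *sample* is the list of values of a polynomial of degree at most two at $t$ fixed distinct points of this field. There are $Q^6$ samples per level. The buckets of a random sample are uniform and three-wise independent. The *pattern* of $x$ on some samples is the list of the values $x_S$ on their buckets.

For $0\le k\le I_2$, let $\Omega_k$ be the set of pairs $(x,y)$ with $|y|=k$. Figure 1 lists the *basic functions* on $\Omega_k$. All of them are nonnegative.

> **(B1)** For each entry $(i,j)$, the indicators of the four values of $(x_i,y_j)$.
>
> **(B2)** For each bucket $S$ and column $j$, the functions $(x_S-x_i)y_j$ for $i\in S$, and $\big(\sum_{i\in S}x_i-x_S\big)y_j$.
>
> **(B3)** For each column $j$, the functions $\chi y_j$ and $\chi(1-y_j)$, where $\chi$ is the indicator of a pattern on three samples of one level.

**Figure 1: The basic functions that define the LP.**

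The LP has one coordinate for each $k$ and each basic function. A pair in $\Omega_k$ is represented by the values of the basic functions in block $k$ and by zeros in the other blocks. The set $P$ consists of the nonnegative vectors in the affine hull of these points. The objective is expressed through (B1). The size is $2^{O(t)}(I_1I_2)^{O(1)}$.

For functions on $\Omega_k$, write $f\preceq g$ if $g-f$ is a nonnegative combination of basic functions. This relation is transitive and is preserved by sums and nonnegative multiples. By (B1), nonnegative constants are $\succeq0$.

It suffices to prove
$$\mathrm{OPT}(A)\preceq\varrho\cdot\operatorname{cost}(A;\cdot)\quad\text{on every }\Omega_k. \tag{5}$$
Indeed, $\varrho f_A-\mathrm{OPT}(A)$ then equals a nonnegative combination of coordinates at all solution points. The equality extends to their affine hull, so the gap is at most $\varrho$.

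Call a function on $\Omega_k$ *local* if it depends on $x$ only through the pattern on three samples of one level, and is affine in $y$ for each pattern.

**LEMMA 9.** *Every nonnegative local function $f$ satisfies $f\succeq0$.*

PROOF. Fix a pattern that occurs. The polytope $\{y\in[0,1]^{I_2}:\sum_jy_j=k\}$ has binary vertices, so the affine function for this pattern is nonnegative on it. By Farkas' lemma, it agrees there with a nonnegative combination of the functions $y_j$ and $1-y_j$. Multiply by the indicator of the pattern and sum over patterns. □

### 4.2 Reduction to Heavy Rows

Fix $A$ and $k$, and let $A_i,U_i$ denote rows of $A,U$. If $k=0$, the cost is $|A|$ and (5) holds. So let $k\ge1$.

Call row $i$ *heavy* if $|A_i|>k/4$, and *light* otherwise. By (B1), a light row satisfies
$$x_iU_i\cdot y=2\sum_jA_{ij}x_iy_j-(1+\lambda)kx_i\preceq-\frac k2x_i. \tag{6}$$
If all rows are light, (5) follows. Otherwise let $H$ be the set of heavy rows and $h$ their number. From now on we use the level $L$ with $8h\le L<16h$.

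A bucket is *good* if it contains exactly one heavy row, denoted $i(S)$. For $i\in H$, put $\pi_i=\Pr[S\cap H=\{i\}]$. Then
$$\frac1{2L}\le\frac1L-\frac h{L^2}\le\pi_i\le\frac1L.$$
Give a good bucket the weight $w_S=1/(L\pi_{i(S)})\in[1,2]$, and put $A_S=A_{i(S)}$ and $U_S=U_{i(S)}$. For other buckets, set $w_S,A_S,U_S$ to zero.

Averaging over $S$ with weight $Lw_S$ counts each heavy row exactly once. In particular, $\mathbb Ew_S=h/L>1/16$.

Let $a_0$ be the number of ones in light rows. For a binary vector $p$, define
$$c_S(p)=w_S\big(|A_S|-x_SU_S\cdot p\big)\ge0,$$
and put
$$\Phi=\mathbb E_Sc_S(y),\qquad\Gamma=\frac{\mathrm{OPT}(A)-a_0}{L}.$$
All expectations in this section are over buckets or samples, with $(x,y)$ fixed. They are therefore functions on $\Omega_k$.

**LEMMA 10.**

*(a) We have $a_0+L\Phi\preceq\operatorname{cost}(A;\cdot)$.*

*(b) If a binary vector $p$ is a function of the pattern on one fixed sample, then $\Gamma\preceq\mathbb E_Sc_S(p)$.*

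PROOF. (a) Let $S$ be good and $i=i(S)$. Since $-U_{ij}\le2$, (B2) gives
$$x_iU_i\cdot y-x_SU_i\cdot y\preceq2\sum_j(x_S-x_i)y_j\preceq2k\sum_{l\in S\setminus\{i\}}x_l.$$
Average this with weight $Lw_S$. A light row $l$ lies in a good bucket with probability at most $h/L^2$. So $x_l$ receives a coefficient of at most $4kh/L\le k/2$ on the right. Adding (6) for all light rows cancels these terms and gives
$$x^TUy\preceq L\,\mathbb E_S[w_Sx_SU_S\cdot y].$$
By (2), this is (a).

(b) By Lemma 9, $c_S(p)\succeq w_S(|A_S|-(U_S\cdot p)_+)$. The average of the right side over $S$ is
$$\frac1L\sum_{i\in H}\big(|A_i|-(U_i\cdot p)_+\big).$$
The sum here, plus $a_0$, is the cost of a solution: choose the columns $p$ and the heavy rows of positive gain. So this average is at least $\Gamma$ for every pattern. Apply Lemma 9 again. □

Now draw three independent samples. For a quantity attached to buckets, a superscript $(1)$, $(2)$ or $(3)$ denotes its average over the corresponding sample.

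### 4.3 Weak Regularization

For small $\lambda$ the optimum can be much smaller than $|A|$, so the sampling error has to be charged to the cost itself.

**LEMMA 11.** *Relation (5) holds with $\varrho=1+O(t^{-1/2})$.*

PROOF. Put $\tau=t^{-1/2}$, and define
$$\xi_S=w_Sx_S,\qquad e_{S,j}=\xi_S|A_{S,j}-y_j|,\qquad v_{S,j}=\xi_SU_{S,j}.$$
Call the first sample *typical* if $w^{(1)}\ge1/32$. This event does not depend on $(x,y)$. By Chebyshev's inequality, it has probability at least $1-1024/t$.

Let $p$ minimize $c^{(1)}(p)$ among binary vectors with $k$ ones, with ties broken by a fixed rule. Put $D=\|p-y\|_1\le2k$. Every binary vector $p'$ satisfies
$$c_S(p')\ge\xi_S\|A_S-p'\|_1+(w_S-\xi_S)\frac k4.$$
Apply this to $p$ and $y$, and use the triangle inequality:
$$2c^{(1)}(y)\ge c^{(1)}(y)+c^{(1)}(p)\ge\xi^{(1)}D+(w^{(1)}-\xi^{(1)})\frac k2\ge\frac{w^{(1)}D}4.$$
Thus $D\le256\,c^{(1)}(y)$ when the first sample is typical.

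Write $\delta\xi=\xi^{(2)}-\xi^{(1)}$, and define $\delta e_j$ and $\delta v_j$ in the same way. The choice of $p$ gives
$$c^{(2)}(p)\le c^{(2)}(y)+\sum_j(y_j-p_j)\,\delta v_j.$$
For a good bucket,
$$U_{S,j}=(2y_j-1-\lambda)+2(1-2y_j)|A_{S,j}-y_j|.$$
Hence $|\delta v_j|\le2|\delta\xi|+2|\delta e_j|$. Using $2|u|\le\tau+u^2/\tau$ and the bound on $D$, we obtain
$$\mathbf 1[\text{typical}]\,c^{(2)}(p)\le c^{(2)}(y)+256\,c^{(1)}(y)\Big(2\tau+\frac{(\delta\xi)^2}\tau\Big)+\frac1\tau\sum_j(\delta e_j)^2. \tag{7}$$
For a fixed pattern, $(\delta e_j)^2$ depends only on the bit $y_j$. So both sides are local, and (7) holds with $\preceq$.

It remains to average (7). Let $S_a,S'_a$ be the $a$-th buckets of the first two samples, and put $\delta_a=\xi_{S'_a}-\xi_{S_a}$. The pairs $(S_a,S'_a)$ are three-wise independent, and $\mathbb E\delta_a=0$. Hence $\mathbb E[c_{S_a}(y)\delta_{a'}\delta_{a''}]$ vanishes identically whenever $a'\ne a''$. Since $\delta_{a'}^2\le4$, Lemma 9 gives
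$$\mathbb E\big[c^{(1)}(y)(\delta\xi)^2\big]=\frac1{t^3}\sum_{a,a'}\mathbb E\big[c_{S_a}(y)\delta_{a'}^2\big]\preceq\frac{4\Phi}t.$$
Next, $(u-u')^2\le2(u+u')$ for $u,u'\in[0,2]$, and $\sum_je_{S,j}\le c_S(y)$. Pairwise independence and Lemma 9 therefore give
$$\sum_j\mathbb E(\delta e_j)^2=\frac1t\,\mathbb E\sum_j(e_{S_1,j}-e_{S'_1,j})^2\preceq\frac{4\Phi}t.$$

Together with Lemma 10(b), these bounds turn (7) into
$$\Pr[\text{typical}]\,\Gamma\preceq(1+1540\tau)\Phi.$$
As $\Phi\succeq0$, we get $\Gamma\preceq\varrho\Phi$ for $\varrho=(1+1540\tau)/(1-1024/t)$. Finally, Lemma 10(a) gives
$$\mathrm{OPT}(A)=a_0+L\Gamma\preceq\varrho(a_0+L\Phi)\preceq\varrho\operatorname{cost}(A;\cdot).\qquad\square$$

### 4.4 Strong Regularization

For $\lambda$ near one we must save a further factor $\sqrt\theta$. A column worth selecting has few zeros in the selected rows, so its sampling variance is small. The third sample lets the LP use this fact.

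**LEMMA 12.** *For each bucket, let $\zeta_S\in[0,4]$ be a function of $x_S$. Let $0<\tau\le g$ and $gt\ge96$. Let $p\in\{0,1\}$ be a function of the first sample and its pattern, such that $p=1$ implies $\zeta^{(1)}\le g$. Then*
$$\mathbb E\big[p\,(\zeta^{(2)}-\zeta^{(1)})\big]\preceq\tau\,\mathbb Ep+\frac{288g}{\tau t}.$$

PROOF. Every pointwise inequality below is local, so Lemma 9 applies to it. Put $Y_a=g+\zeta^{(a)}$ for $a=1,2,3$, and define
$$X=\mathbb E\frac{Y_1}{Y_2},\qquad T=\frac{(Y_1-Y_2)^2}{Y_3}+\frac{(Y_1-Y_3)^2}{Y_2}+\frac{(Y_2-Y_3)^2}{Y_1}.$$
Let $S,S'$ be the first buckets of the first two samples. By pairwise independence,
$$\mathbb E\frac{(Y_1-Y_2)^2}{Y_3}=\frac1t\,\mathbb E\frac{(\zeta_S-\zeta_{S'})^2}{Y_3}\preceq\frac4t\,\mathbb E\frac{\zeta_S+\zeta_{S'}}{Y_3}\preceq\frac{8X}t.$$
By symmetry, $\mathbb ET\preceq24X/t$.

Let $Y_0=\min_aY_a\ge g$ and $R=\max_aY_a-Y_0$. Then
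$$T\ge\frac{R^2}{Y_0+R}. \tag{8}$$
If $R\le Y_0$, then $Y_1/Y_2\le2$. Otherwise (8) gives $R\le2T$. In both cases $Y_1/Y_2\le2+2T/g$. Since $X\succeq0$,
$$X\preceq2+\frac{48X}{gt}\preceq2+\frac X2.$$
So $X\preceq4$ and $\mathbb ET\preceq96/t$.

If $p=1$, then $Y_0\le2g$. If also $R>\tau$, then (8) gives $T\ge R\tau/(2g+\tau)\ge R\tau/(3g)$. In all cases, therefore,
$$p\,(\zeta^{(2)}-\zeta^{(1)})\le\tau p+\frac{3gT}\tau.$$
Averaging completes the proof. □

**LEMMA 13.** *If $\theta t\ge96^2$, then $\mathrm{OPT}(A)\preceq\operatorname{cost}(A;\cdot)+704\sqrt{\theta/t}\,|A|$.*

PROOF. Put $\tau=\sqrt{\theta/t}$, so that $\tau t\ge96$. Define
$$\mu=\mathbb E\big[w_S|A_S|\big],\qquad g_j=2\theta\,\mathbb E[w_SA_{S,j}],\qquad\zeta_{S,j}=w_S(2\theta A_{S,j}-x_SU_{S,j}).$$
Then $\zeta_{S,j}\in[0,4]$ and $\sum_jg_j=2\theta\mu$. Every binary vector $p$ satisfies
$$\mathbb E_Sc_S(p)=\mu+\sum_jp_j\big(\mathbb E_S\zeta_{S,j}-g_j\big). \tag{9}$$

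Let $p$ minimize $\sum_jp_j(\zeta^{(1)}_j-g_j)$ among binary vectors that have at most $k$ ones and are supported on $\{j:g_j\ge\tau\}$. By minimality, $p_j=1$ implies $\zeta_j^{(1)}\le g_j$. Comparing $p$ with the restriction of $y$ to that set of columns, and using Lemma 9, gives
$$\sum_jp_j(\zeta^{(1)}_j-g_j)\preceq\sum_jy_j(\zeta^{(1)}_j-g_j)+\tau k. \tag{10}$$
We now have
$$\begin{aligned}
\Gamma&\preceq\mu+\mathbb E\sum_jp_j(\zeta_j^{(2)}-g_j)&&\text{by Lemma 10(b) and (9)}\\
&\preceq\Phi+\tau k+\sum_{j:\,g_j\ge\tau}\mathbb E\big[p_j(\zeta_j^{(2)}-\zeta_j^{(1)})\big]&&\text{by (10) and (9)}\\
&\preceq\Phi+2\tau k+\frac{576\,\theta\mu}{\tau t}&&\text{by Lemma 12 and }|p|\le k.
\end{aligned}$$
The last term equals $576\tau\mu$. Moreover, $L\mu\le|A|$ and $Lk\le16hk\le64|A|$. Multiply by $L$, add $a_0$, and apply Lemma 10(a). □

PROOF OF **Theorem 7**. For $\lambda\le1/2$, use Lemma 11.

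Let $\lambda>1/2$. By (B1), $\lambda|A|\preceq\operatorname{cost}(A;\cdot)$, and hence $|A|\preceq2\operatorname{cost}(A;\cdot)$. If $\theta t\ge96^2$, Lemma 13 gives (5) with $\varrho=1+1408\sqrt{\theta/t}$, and here $\sqrt{\theta/t}\le\theta$.

Otherwise $\theta\le96\sqrt{\theta/t}$. In that case $\mathrm{OPT}(A)\le|A|$ gives (5) with $\varrho=1/\lambda\le1+4\theta$. □

### 4.5 Approximation Algorithm

The analysis also produces a good pattern, without solving the LP.

**COROLLARY 14.** *For $\varepsilon>0$, a solution of (1) with cost at most $(1+\varepsilon)\mathrm{OPT}(A)$ can be found deterministically in $2^{O((1-\lambda)/\varepsilon^2)}(I_1I_2)^{O(1)}$ arithmetic operations.*

PROOF. For every $k$, every sample of the corresponding level, and each of the $2^t$ patterns, compute the vectors $p$ of Lemmas 11 and 13. Each is found by sorting the columns. Pair each $p$ with the rows of positive gain. Return the best of these solutions and the zero solution.

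The proof of (5) used only that $\mathrm{OPT}(A)$ is at most the cost of each of these solutions. So (5) also holds with the returned cost in place of $\mathrm{OPT}(A)$. Evaluate it at an optimal pair, with $t=\lceil C(1-\lambda)/\varepsilon^2\rceil$. □

## 5. CONCLUSION

We have determined, up to a constant factor in the excess over one, the best gap of LP and SDP relaxations for regularized rank-one binary factorization, in the range of Corollary 8. For $(1-\lambda)n\ge C$, no relaxation of size at most $2^{1/(1-\lambda)}$ improves the excess of the LP in [21] by more than a constant factor. At $\lambda=1-C/n$, a larger improvement requires size $2^{\Omega(n)}$. For fixed $\lambda$ and $n\times n$ matrices, the best gap at polynomial size is $1+\Theta(1/\sqrt{\log n})$.

The lower bound concerns the value that a relaxation certifies. It does not bound the running time of arbitrary algorithms, or the quality of a heuristic applied after rounding. We have not optimized the constants or the polynomial factor in Theorem 7. It remains open whether that factor can be reduced to $O(I_1I_2)$, and whether Theorem 1 extends to $1-\lambda=o(1/n)$.

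## 6. REFERENCES

[1] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.

[2] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019.

[3] M. Beckerleg and A. Thompson. A divide-and-conquer algorithm for binary matrix completion. arXiv:1907.04251, 2019.

[4] G. Braun, S. Pokutta, and A. Roy. Strong reductions for extended formulations. *Math. Program.*, 2018.

[5] G. Braun, S. Pokutta, and D. Zink. Affine reductions for LPs and SDPs. *Math. Program.*, 2019. arXiv:1410.8816.

[6] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 2017.

[7] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016.

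[8] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

[9] C. Dan, K. A. Hansen, H. Jiang, L. Wang, and Y. Zhou. Low rank approximation of binary matrices: Column subset selection and generalizations. In *MFCS*, 2018.

[10] A. Del Pia and A. Khajavirad. Rank-one Boolean tensor factorization and the multilinear polytope. arXiv:2202.07053, 2022.

[11] U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[12] W. Fernandez de la Vega and C. Kenyon-Mathieu. Linear programming relaxations of maxcut. In *SODA*, 2007.

[13] F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms*, 2020.

[14] N. Gillis and S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.

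[15] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[16] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[17] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

[18] M. Koyutürk and A. Grama. PROXIMUS: A framework for analyzing very high dimensional discrete-attributed datasets. In *KDD*, 2003.

[19] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

[20] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

[21] B.-H. Shen, S. Ji, and J. Ye. Mining discrete patterns via binary matrix factorization. In *KDD*, 2009.

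[22] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 1986.

[23] Y. Yoshida and Y. Zhou. Approximation schemes via Sherali–Adams hierarchy for dense constraint satisfaction problems and assignment problems. In *ITCS*, 2014.
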